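\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\tmax}{t_{\max}}

\begin{document}

\title{Collaborative Decoding of Polynomial Codes,\\ One Faulty Worker at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $L$ real Reed-Solomon codewords of length $N$ and dimension $K$ are decoded collaboratively in exact arithmetic, and that the same $t$ positions in each are corrupted by independent Gaussian errors. A theorem of Subramaniam, Heidarzadeh and Narayanan states that the errors are corrected with probability $1$ whenever $t\le\frac{L}{L+1}(N-K)$. We give a short, self-contained proof. For each faulty position, an underdetermined linear system supplies a parity check that cancels all the other errors and forces the error locator polynomial to vanish at that position. The proof uses no determinant, no specially constructed error pattern and no enumeration of null vectors.
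\end{abstract}

\section{Introduction and Main Result}

A master node wishes to compute a matrix product $\mathbf{A}^{\T}\mathbf{B}$ with the help of $N$ worker nodes, $t$ of which return wrong answers. When the task is distributed with a Polynomial code~\cite{YMA}, every worker returns $L$ numbers, and together the answers form $L$ Reed-Solomon (RS) codewords of some dimension $K$. Subramaniam, Heidarzadeh and Narayanan~\cite{SHN} pointed out that these codewords share their error positions, so they can be decoded collaboratively~\cite{KL,SSB} with the radius
\[
\tmax\triangleq\frac{L}{L+1}(N-K).
\]

Their main result~\cite[Theorems~9 and~10]{SHN} concerns the real field, exact arithmetic and independent Gaussian errors. It says that the probability of decoding failure is zero for $t\le\tmax$, and that the probability of undetected error is zero for $t\le N-K-1$. In particular, if $L\ge N-K-1$, any $t\le N-K-1$ such errors are corrected with probability $1$. In this work we prove both statements, for the same decoders and for all $N$, $K$ and $L$ (Theorems~\ref{thm:fail} and~\ref{thm:undetected}).

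The earlier proofs examine the decoder's linear system as a whole. In~\cite{SHN}, the stacked syndrome matrix is factored and a hypothetical null vector is studied in several cases, according to whether $t\le L$ and to the weight of the vector.\footnote{In the last case, one error value is written as a linear combination of the others. The coefficients themselves depend on the errors, so the conclusion that this has probability zero needs a further argument.} Undetected errors are then excluded using a maximum likelihood property of the decoder and a theorem of Dutta \emph{et al.}~\cite{Dutta}.

The simplest earlier route that we know is due to Bleichenbacher, Kiayias and Yung~\cite{BKY}; see~\cite[Lemma~1 and Theorem~4]{GLZ} for a compact version and~\cite{BCDZ} for a refinement. It is written for finite fields, but it carries over to the reals. One expresses success as a rank condition, builds a special error pattern by dividing the faulty positions among the $L$ codewords, and verifies the condition for that pattern. It follows that some minor is a non-zero polynomial in the error values, and one finishes with the Schwartz-Zippel lemma or its real analogue. The same scheme, with a Vandermonde pattern, gives the generic rank of a Khatri-Rao product~\cite{JSB}. A third approach counts the bad error patterns over a finite field~\cite{BMS,SSB,AGL}.

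Our proof needs neither the rank condition nor the special pattern nor the minor. We single out one faulty worker and regard the other errors as known. A parity check has $L(N-K-t)$ free coefficients, and cancelling the other errors costs $t-1$ linear equations. The inequality $t\le\tmax$ says exactly that there are more coefficients than equations. A non-zero check of least degree cannot vanish at the chosen worker, so it almost surely detects that worker's error. The only probabilistic fact required is that a Gaussian vector almost surely avoids a fixed hyperplane. The same argument gives a finite-field guarantee for uniformly random errors (Theorem~\ref{thm:finite}), although the counting bound of~\cite{SSB} is in general sharper there.

The devices we use have precedents. Coppersmith and Sudan~\cite{CS} analyze a different decoder by showing that each random erroneous point is linearly independent of the remaining points. As we recall it, their analysis also uses an auxiliary polynomial, and it is the closest in spirit to ours. Dividing a common factor out of an interpolating polynomial is a standard step in list decoding, e.g.,~\cite{GW}. Undetected errors are handled by the usual union bound over supports; compare~\cite{Dutta,RU}. Our contribution is to apply these devices directly to the key equations of the collaborative decoder, which we have not seen done before.

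\section{Review of Polynomial Codes and Error Models}

\subsection{Notation}
We write $[N]$ for $\{1,\dots,N\}$. Matrices and column vectors are in boldface. A \emph{vector polynomial} is an expression $\p(x)=\sum_i\p_ix^i$ with $\p_i\in\F^L$. Those of degree less than $d$, including zero, form a vector space of dimension $Ld$. Throughout, $1\le K<N$, $L\ge1$, and $\alpha_1,\dots,\alpha_N$ are distinct elements of the field $\F$.

\subsection{Polynomial Codes as Interleaved Codes}

\begin{definition}
Fix non-zero $v_1,\dots,v_N\in\F$. The \emph{interleaved generalized RS code} is the set of $L\times N$ matrices $\mathbf{D}$ with entries $\mathbf{D}(l,j)=v_jf_l(\alpha_j)$, where $f_1,\dots,f_L$ are polynomials of degree less than $K$.
\end{definition}

Any $K$ columns of a codeword determine it by interpolation. In a Polynomial code, $\mathbf{A}$ and $\mathbf{B}$ are cut into column blocks $\mathbf{A}_0,\dots,\mathbf{A}_{m-1}$ and $\mathbf{B}_0,\dots,\mathbf{B}_{n-1}$, and worker $j$ computes
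\[
\Big(\sum_{a}\mathbf{A}_a\alpha_j^{a}\Big)^{\T}\Big(\sum_{c}\mathbf{B}_c\alpha_j^{cm}\Big)=\sum_{a,c}\mathbf{A}_a^{\T}\mathbf{B}_c\,\alpha_j^{a+cm}.
\]
Listing the $L$ entries of this matrix as the $j$th column of $\mathbf{D}$ gives a codeword with $K=mn$ and $v_j=1$, as observed in~\cite{SHN}. Everything below holds for any interleaved generalized RS code.

\subsection{Error Models and Error Events}
Fix a set $J\subseteq[N]$ of $t$ faulty workers, unknown to the decoder. The master receives the columns $\mathbf{r}_j=\mathbf{D}(:,j)+\e_j$, where $\e_j=\mathbf{0}$ for $j\notin J$. We use the two models of~\cite{SHN}.
\begin{itemize}
\item \emph{Gaussian Random Error (GRE):} $\F=\mathbb{R}$, and the $Lt$ entries of the $\e_j$, $j\in J$, are i.i.d.\ Gaussian with any mean and any positive variance.
\item \emph{Uniform Random Error for Finite Fields (UREF):} $\F=\F_q$, and the $\e_j$, $j\in J$, are independent and uniform on $\F_q^L\setminus\{\mathbf{0}\}$.
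\end{itemize}
Let $P_F(t)$ be the probability that the decoder declares failure, and $P_{\rm ML}(t)$ the probability of an undetected error, i.e., of an output other than $\mathbf{D}$ or failure. Our bounds hold for every $\mathbf{D}$ and every $J$, and hence also when $J$ is chosen at random before the error values are drawn.

\section{Decoding Algorithms}

\subsection{The Key Equations}
Let $u_j^{-1}\triangleq v_j\prod_{h\ne j}(\alpha_j-\alpha_h)$. The syndromes are
\[
\mathbf{s}_i\triangleq\sum_{j\in[N]}u_j\alpha_j^i\,\mathbf{r}_j=\sum_{j\in J}u_j\alpha_j^i\,\e_j,\qquad 0\le i<N-K.
\]
The codeword drops out because $\sum_ju_jv_j\alpha_j^if_l(\alpha_j)$ is the coefficient of $x^{N-1}$ in the Lagrange interpolation formula for $x^if_l(x)$, a polynomial of degree at most $N-2$.

\begin{definition}
A monic polynomial $\sigma(x)=\sum_h\sigma_hx^h$ of degree $\tau\le\tmax$ is a \emph{candidate locator} if $\sum_h\sigma_h\mathbf{s}_{i+h}=\mathbf{0}$ for $0\le i<N-K-\tau$.
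\end{definition}

This is the stacked syndrome system of~\cite[Section~V]{SHN}, written there for the reversed polynomial $\Lambda(z)=z^\tau\sigma(1/z)$.\footnote{Locating errors from the roots of $\Lambda$ presupposes $\alpha_j\neq0$. Working with $\sigma$ is equivalent in that case, and also allows a zero evaluation point.} In terms of the errors, the system reads
\begin{equation}\label{eq:key}
\sum_{j\in J}u_j\,\sigma(\alpha_j)\,\alpha_j^i\,\e_j=\mathbf{0},\qquad 0\le i<N-K-\tau.
\end{equation}
Multiplying the $i$th equation by $\p_i^{\T}$ and summing, we see that a candidate locator satisfies
\begin{equation}\label{eq:check}
\sum_{j\in J}u_j\,\sigma(\alpha_j)\,\p(\alpha_j)^{\T}\e_j=0
\qquad\text{for every $\p$ with }\deg\p<N-K-\tau.
\end{equation}
For $T\subseteq[N]$, let $\sigma_T(x)\triangleq\prod_{j\in T}(x-\alpha_j)$. By~\eqref{eq:key}, the true locator $\sigma_J$ is a candidate when $t\le\tmax$, and so is each monic multiple of it of degree at most $\tmax$.

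\subsection{The Two Decoders}
The multi-sequence shift-register decoder~\cite{SS,SSB} computes a candidate locator of least degree. The collaborative Peterson decoder~\cite{SHN} tries the degrees up to $\tmax$ and accepts a degree when it has exactly one candidate.\footnote{In~\cite{SHN}, uniqueness is tested through the rank of $\mathbf{S}^{\T}\mathbf{S}$, where $\mathbf{S}$ is the matrix of the system. This is equivalent over $\mathbb{R}$. Over $\F_q$ we take the test to be on the rank of $\mathbf{S}$ itself.} If the polynomial obtained is $\sigma_T$ for some $T\subseteq[N]$, both decoders treat the columns in $T$ as erasures and restore them. Otherwise they declare failure. Since $|T|<N-K$, the restored matrix is $\mathbf{D}$ whenever $J\subseteq T$. Both decoders therefore have the following properties.
\begin{itemize}
\item[(P1)] If $t\le\tmax$ and $\sigma_J$ is the only candidate of degree at most $t$, the output is $\mathbf{D}$. (The Peterson decoder accepts no degree above $t$, because $\sigma_J$ has several monic multiples of each such degree.)
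\item[(P2)] An undetected error requires $\sigma_T$ to be a candidate for some $T$ with $J\not\subseteq T$.
\end{itemize}

\section{Analysis of Failure and Undetected Error for the Real Field}

\subsection{Probability of Failure}

\begin{theorem}\label{thm:fail}
Under the GRE model, if $t\le\tmax$, the decoder outputs $\mathbf{D}$ with probability $1$, and so $P_F(t)=0$. If $L\ge N-K-1$, this covers every $t\le N-K-1$.
\end{theorem}

\begin{proof}
Let $\rho\triangleq N-K-t$, so that the hypothesis $t\le\tmax$ becomes $t\le L\rho$. Fix $k\in J$ and condition on all the errors except $\e_k$. The requirements
\begin{equation}\label{eq:cancel}
\p(\alpha_j)^{\T}\e_j=0\qquad\text{for all }j\in J\setminus\{k\}
\end{equation}
are $t-1$ homogeneous linear equations in the $L\rho$ coefficients of a vector polynomial $\p$ of degree less than $\rho$. Hence there is a non-zero solution. Take one of least degree. Then $\p(\alpha_k)\ne\mathbf{0}$, since otherwise $\p(x)/(x-\alpha_k)$ would be a solution of smaller degree. As $\p$ does not depend on $\e_k$, we have $\p(\alpha_k)^{\T}\e_k\ne0$ with probability~$1$.

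For every candidate $\sigma$ of degree at most $t$, equation~\eqref{eq:check} applies to this $\p$, and by~\eqref{eq:cancel} it reduces to
\[
u_k\,\sigma(\alpha_k)\,\p(\alpha_k)^{\T}\e_k=0.
\]
Thus, with probability $1$, all such candidates vanish at $\alpha_k$.\footnote{No measurable choice of $\p$ is needed. The event that some such candidate is non-zero at $\alpha_k$ is Borel, because it concerns the solvability of linear systems. We have shown that each of its sections in the variable $\e_k$ lies in a hyperplane, so Fubini's theorem applies.} This holds for each of the $t$ indices $k\in J$, so almost surely the only such candidate is $\sigma_J$, and (P1) applies.

The last claim follows from $\tmax=N-K-\frac{N-K}{L+1}$.
\end{proof}

\begin{remark}
The conclusion persists if the errors on a set $J_0\subseteq J$ with $|J_0|\le\rho$ are arbitrary fixed non-zero vectors, and only the rest are Gaussian. Indeed, the proof above still shows that almost surely every candidate $\sigma$ of degree at most $t$ vanishes at $\alpha_k$ for all $k\in J\setminus J_0$. For $k\in J_0$, taking $\p(x)=\sigma_{J_0\setminus\{k\}}(x)\,\e_k$ in~\eqref{eq:check} then gives $\sigma(\alpha_k)=0$ as well. This is the real analogue of the trade-off between random and adversarial errors proved over finite fields by Brakensiek \emph{et al.}~\cite{BCDZ}.
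\end{remark}

\subsection{Probability of Undetected Error}
Theorem~\ref{thm:fail} already excludes undetected errors for $t\le\tmax$. The next statement has no restriction on $t$.

\begin{theorem}\label{thm:undetected}
Under the GRE model, $P_{\rm ML}(t)=0$ for every $t$, and in particular for $t\le N-K-1$.
\end{theorem}

\begin{proof}
Fix $T$ with $|T|\le\tmax$ and $J\not\subseteq T$, and pick $k\in J\setminus T$. If $\sigma_T$ is a candidate, then~\eqref{eq:key} with $i=0$ gives $\sum_{j\in J}u_j\sigma_T(\alpha_j)\e_j=\mathbf{0}$. Since $\sigma_T(\alpha_k)\ne0$, this determines $\e_k$ from the other errors, an event of probability zero. There are at most $2^N$ sets $T$, so the result follows from (P2).
\end{proof}

\section{Analysis of Failure and Undetected Error for Finite Fields}
The proofs above use the real field only to conclude that a hyperplane or a point has probability zero. Over $\F_q$ they give the following bounds.

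\begin{theorem}\label{thm:finite}
Under the UREF model, $P_{\rm ML}(t)\le2^N/(q^L-1)$ for every $t$. For $1\le t\le\tmax$,
\[
P_F(t)+P_{\rm ML}(t)\le t\,\frac{q^b-1}{q^L-1},
\qquad\text{where } b\triangleq\left\lfloor\frac{t-1}{N-K-t}\right\rfloor.
\]
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:undetected}, each set $T$ now contributes a probability of at most $1/(q^L-1)$. This gives the first bound.

For the second, fix $k\in J$ and the errors other than $\e_k$, and let $\rho=N-K-t$. The values $\p(\alpha_k)$ of the solutions of~\eqref{eq:cancel} with $\deg\p<\rho$ form a subspace $U\subseteq\F_q^L$. Let $Z$ be a complement of $U$. If $\rho\dim Z\ge t$, then~\eqref{eq:cancel} has a non-zero solution of degree less than $\rho$ with all its coefficients in $Z$. Division by $x-\alpha_k$ keeps the coefficients in $Z$, so such a solution of least degree has $\mathbf{0}\ne\p(\alpha_k)\in U\cap Z$, which is impossible. Hence $\dim U^\perp=\dim Z\le b$.

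As in Theorem~\ref{thm:fail}, every candidate of degree at most $t$ vanishes at $\alpha_k$ unless $\e_k\in U^\perp$. The latter has probability at most $(q^b-1)/(q^L-1)$. A union bound over $k\in J$ and (P1) complete the proof.
\end{proof}

Since $b<\min\{L,t\}$, the second bound is at most $t/q$, and for fixed $t$ it decays as $q^{-\Omega(L)}$. For fixed $N$ and $K$, the first bound tends to zero as $q^L\to\infty$. These are the asymptotic finite-field guarantees stated in the introduction and Theorem~8 of~\cite{SHN}. We do not reprove the sharper non-asymptotic failure bound that~\cite{SHN} quotes from~\cite{SSB}.

\end{document}
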